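# An Unknown Quantization Grid Costs Half the Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained by Federated Learning (FL) is deployed on devices that round its weights to different grids, and the server need not know these grids. We ask how accurate one weight vector can be under all uniform quantizers at once. For a layer with $D$ weights per neuron and inputs of rank $r$, we give a randomized procedure that preserves the full-precision outputs. Its expected squared output error is $O(r2^{-b}+r^24^{-b})$ on every $b$-bit uniform grid of suitable range, for all $b\ge\log_2\log D+O(1)$. Grids known in advance permit a dimension-free rate of $4^{-b}$. We prove that the slower rate is unavoidable, and we determine the minimax error of heavily overparameterized layers up to constant factors, including its logarithmic dependence on $D$. The threshold on $b$ is sharp up to an additive constant. If the grid spacing may change at one unknown point, no dimension-free guarantee exists.

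## 1 Introduction

FL produces one global model for a large population of devices. These devices have different accelerators, and each may quantize the model with its own bit-width, step size and offset. Small differences can matter. Shkolnik et al. [19] report that a 2% change in step size reduces the accuracy of a 4-bit ResNet-18 from 68.3% to below 10%.

Gupta et al. [8] proposed several variants of federated averaging that are robust to the bit-width. In their quantization-aware variants, the grids are fixed before training. In their variants based on kurtosis regularization and additive pseudo-quantization noise, the grids are chosen afterwards. Their experiments show much larger low-bit gains for the first group, and they leave other forms of quantizer heterogeneity to future work.

This division raises a question that does not depend on the training method: *what is the price of not knowing the grid?* A server that knows the grid can use overparameterization to place almost all weights on it. The error then depends on the rank of the data instead of the number of weights [4, 10]. If the grid is unknown, almost every weight will incur a rounding error. The server has to arrange for these errors to cancel, whichever grid is used.

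We show that this can be done, and we determine how well. Our contributions are the following.

- We introduce a *balanced dither*, which moves the weights inside the kernel of the data matrix. Its squared error is linear in the step size and independent of the number of weights. Up to a factor $\log^2D$, one draw works for all uniform quantizers simultaneously (Theorem 3.1).
- We prove a matching lower bound. If the model must also serve coarse devices, each additional bit divides the squared error by two rather than four. An unknown offset and any fixed relative uncertainty in the step suffice for this (Theorem 3.3, Corollary 3.4).
- We show that the exponent cannot be improved for symmetric quantizers either, provided the weights stay near their trained values. For non-uniform quantizers, dimension-free robustness is impossible (Propositions 3.5 and 3.6).

## 2 Preliminaries

We first fix the error measure and the class of quantizers. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

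### 2.1 Layer-wise distortion

Consider one neuron with trained weights $w^*\in\mathbb R^D$. Stack the inputs of all clients as the rows of a matrix $X$, with columns $x_1,\dots,x_D$. The server broadcasts a possibly random vector $w$, and a device applies a scalar quantizer $Q$ to each entry. We measure the usual layer-wise *distortion*

$$\mathcal E(w,Q)=\|X(Q(w)-w^*)\|^2 .$$

If the global objective is an $L$-smooth function of $Xw$ and is stationary at $w^*$, the excess loss on the device is at most $L\,\mathcal E(w,Q)/2$.

Let $\Gamma$ be the largest spectral norm of a submatrix formed by linearly independent columns of $X$. This is a variant of the data complexity parameter of Maly and Saab [10].

### 2.2 Uniform quantizers

Write $\psi(y)=\lfloor y+\tfrac12\rfloor-y$. The uniform quantizer with step $\Delta$ and offset $\theta$ is

$$Q_{\Delta,\theta}(x)=x+\Delta\,\psi(x/\Delta-\theta).$$

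It rounds to the nearest point of $\Delta(\mathbb Z+\theta)$. The symmetric quantizer of [8] has $\theta=0$. As in the analysis of [8], we assume that the device's range covers the weights, so that nothing is clipped. The server knows only an upper bound $\Delta_0$ on the step.

Independent uniform rounding errors would give expected distortion $\|X\|_F^2\Delta^2/12$. For unit columns this equals $D\Delta^2/12$, which serves as our baseline.

## 3 A Framework for Robustness to Unknown Grids

**Balanced signs.** Call a set $A$ of coordinates *movable* if there is a nonzero positive semidefinite matrix $U$, supported on $A\times A$, with

$$XU=0,\qquad U\preceq 2\operatorname{diag}(U).\tag{1}$$

Algorithm 1 scans the coordinates in a given order and performs a random walk in $\ker X$. It is a version of the sliding-window walk of Bansal and Garg [1].

> **Algorithm 1: Sweep**
> 1. Set $z\leftarrow0\in\mathbb R^D$ and $i\leftarrow0$.
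> 2. Let $A\leftarrow\{j\le i:|z_j|<1\}$ be the active set.
> 3. If $A$ is not movable, return $z$ when $i=D$. When $i<D$, admit the next coordinate by setting $i\leftarrow i+1$, and go to 2.
> 4. If $A$ is movable, take $U$ as in (1) and write $U=\sum_{l=1}^q d_ld_l^\top$ with $q=\operatorname{rank}U$. Let $s$ be the largest number such that $\|sd_l\|_1\le1$ and $z\pm sd_l\in[-1,1]^D$ for all $l$. Add to $z$ one of the $2q$ vectors $\pm sd_l$, chosen uniformly. Go to 2.

**Balanced dither.** Pseudo-quantization noise [5, 8] adds an independent uniform variable to each weight. Such a variable is the product of a uniform amplitude and a random sign. We share the amplitude among all weights, take the signs from Algorithm 1, and repeat.

> **Algorithm 2: Balanced dither**
> 1. Draw $a_1,\dots,a_k$ independently and uniformly from $[0,\Delta_0/2]$. Set $v^k\leftarrow w^*$.
> 2. For $\ell=k,\dots,1$: order the coordinates by increasing entries of $v^\ell$, run Algorithm 1 in this order to obtain $z^\ell$, and set $v^{\ell-1}\leftarrow v^\ell+a_\ell z^\ell$.
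> 3. Return $w=v^0$.

The procedure makes $O(kr^2D)$ steps in expectation, each requiring a semidefinite feasibility problem of order at most $2r$, where $r$ bounds the rank of $X$. It uses the data only through $\ker X$. If client $i$ holds the rows $X_i$, then $r$ independent aggregates $\sum_iX_i^\top g_i$, with standard Gaussian $g_i$, determine this kernel almost surely.

**Distortion analysis.** We work under one assumption.

**Assumption 1 (Normalized inputs of low rank).** Every column satisfies $\|x_j\|\le1$, and $\operatorname{rank}X\le r$, where $1\le r\le D$.

It implies $\Gamma^2\le r$. For $r$ Gaussian inputs with entries of variance $1/r$, one has $\Gamma^2=O(\log D)$ with high probability [10].

**Theorem 3.1.** *Let $k=\lceil C_0\log(eD)\rceil$, where $C_0\ge6$ is a sufficiently large absolute constant, and let*

$$R=\max_jw_j^*-\min_jw^*_j+k\Delta_0 .$$

*Under Assumption 1, the output of Algorithm 2 satisfies $Xw=Xw^*$ and $\|w-w^*\|_\infty\le k\Delta_0/2$. Moreover:*

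*(a) For every $\Delta\le\Delta_0$ and every $\theta$,*

$$\mathbb E\,\mathcal E(w,Q_{\Delta,\theta})\le C\big(rR\Delta+r\Gamma^2\Delta^2\big).$$

*(b) With probability at least $1-1/(2D)$, simultaneously for all $\Delta\le\Delta_0$ and all $\theta$,*

$$\mathcal E(w,Q_{\Delta,\theta})\le Ck^2\big(rR\Delta+r\Gamma^2\Delta^2\big).$$

*(c) For every matrix $Z$ with $D$ columns, every $\Delta\le\Delta_0$ and every $\theta$,*

$$\mathbb E\|Z(Q_{\Delta,\theta}(w)-w^*)\|^2\le C\big(k\Delta_0^2\|Z\|_F^2+r\|Z\|^2\Delta^2\big).$$

All proofs are in the appendix. To express the result in bits, let $\|w^*\|_\infty\le1$ and $\Delta_0=2/k$. Then $\|w\|_\infty\le2$ and $R\le4$. If $2^b\ge4k$, every uniform grid that covers $[-2,2]$ with step at most $8\cdot2^{-b}$ has expected distortion

$$O\big(r2^{-b}+r\Gamma^24^{-b}\big).$$

Part (b) allows a device to choose its grid after seeing $w$. Part (c) covers inputs outside the rank-$r$ subspace, such as the tail of a truncated singular value decomposition.

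If the weights may move further, the spread of $w^*$ drops out.

**Corollary 3.2.** *Under Assumption 1, there is a random $w$ with $Xw=Xw^*$ and $\|w\|_\infty\le\|w^*\|_\infty+k\Delta_0/2$ such that, for all $\Delta\le\Delta_0$ and $\theta$,*

$$\mathbb E\,\mathcal E(w,Q_{\Delta,\theta})\le C\big(r\Delta_0\Delta\log(eD)+r\Gamma^2\Delta^2\big).$$

The second term is what the argument of [10] gives for known grids. We next show that the first term is necessary.

**Lower bounds.** For $0<\varepsilon\le1$, let $\bar{\mathcal E}_\varepsilon(\Delta)$ be the average of $\mathbb E\,\mathcal E(w,Q_{1/\lambda,\theta})$ over $\theta$ uniform in $[0,1]$ and $\lambda$ uniform in $[1/\Delta,(1+\varepsilon)/\Delta]$. This describes devices with unknown offsets whose steps are known up to a factor $1+\varepsilon$.

Put $N=\lfloor D/r\rfloor$. Let $X_0$ have as columns $N$ copies of each standard basis vector of $\mathbb R^r$, padded with zero columns. It satisfies Assumption 1 with $\Gamma=1$.

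**Theorem 3.3.** *Let $X=X_0$. The following hold for every $w^*$ and every random vector $w$.*

*(a) If $\bar{\mathcal E}_\varepsilon(\Delta_0)\le Kr\Delta_0^2$, then for every $\Delta\le\Delta_0$, with $n=\Delta_0/\Delta$,*

$$\bar{\mathcal E}_\varepsilon(\Delta)\ge c\,\varepsilon\, r\Delta_0\Delta\,\log\Big(1+\frac{N^2}{nN+n^2K/\varepsilon}\Big).$$

*(b) If the entries of $w$ always lie in an interval of length $2^b\Delta_0$, then*

$$\bar{\mathcal E}_1(\Delta_0)\ge c\,e^{-C2^b}\,rN^2\Delta_0^2 .$$

Part (a) places no restriction on the size of $w$ or on its full-precision error. Some hypothesis at step $\Delta_0$ is needed, since the server could otherwise ignore the coarse devices.

By part (b), reaching even the baseline order $D\Delta_0^2$ requires $b\ge\log_2\log N-O(1)$. For $D\ge r^2$, this matches the condition $2^b\ge4k$ up to an additive constant in $b$.

Call $w$ *admissible* if $Xw=Xw^*$ almost surely and $\bar{\mathcal E}_1(\Delta_0)\le C_1D\Delta_0^2$, where $C_1$ is a sufficiently large absolute constant. This asks only for baseline accuracy on the coarsest devices.

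**Corollary 3.4 (Minimax distortion).** *Let $D\ge r^2$, $1\le\gamma\le\sqrt r$ and $N^{-1/4}\Delta_0\le\Delta\le\Delta_0$. Up to absolute constant factors,*

$$\sup_{X,\,w^*}\ \inf_{w\text{ admissible}}\bar{\mathcal E}_1(\Delta)\ \asymp\ r\Delta_0\Delta\log(eD)+r\gamma^2\Delta^2 ,$$

*where $X$ ranges over the matrices that satisfy Assumption 1 and have $\Gamma\le\gamma$.*

**Symmetric and non-uniform quantizers.** Theorem 3.3 averages over offsets. For weights that stay near their trained values, the exponent of $\Delta$ is optimal without offsets too.

**Proposition 3.5.** *Let $X=X_0$, $w^*=(1,\dots,1)$, $\Delta_0\le1$ and $0\le\alpha\le1$. Suppose that $\|w-w^*\|_\infty\le1/4$ almost surely, and that $\mathbb E\,\mathcal E(w,Q_{\Delta,0})\le K\Delta^{1+\alpha}$ for all $\Delta\le\Delta_0$. Then $K\ge c\,r\Delta_0^{1-\alpha}N^\alpha$.*

In particular, a guarantee proportional to $\Delta^2$ carries the full factor $D$. Finally, the uniform spacing of the grid is essential.

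**Proposition 3.6.** *Let $X=X_0$, and suppose that the entries of $w$ lie in a fixed interval of length $R$. For every $w^*$ and $\Delta>0$, there is a grid with spacing $\Delta$ on one side of a breakpoint and $\Delta/2$ on the other whose nearest-point quantizer $Q$ satisfies*

$$\mathbb E\,\mathcal E(w,Q)\ge\frac{rN^2\Delta^4}{1024\,(R+\Delta)^2}.$$

## 4 Related Work

**Quantization robustness.** Shkolnik et al. [19] analyze how the mean squared error of individual weights responds to the step size. That quantity does not capture cancellation between weights. Gupta et al. [8] bound the gradient norm at the unquantized server weights, with a floor of order $L^2D\max_b\Delta_b^2$. Our results concern the quantized models themselves. To our knowledge, they are the first dimension-free guarantees for a grid of unknown step and offset, and the first matching lower bounds.

**Post-training quantization.** The closest result is that of Maly and Saab [10]. They move the weights in $\ker X$ until all but $r$ of them equal $\pm\|w^*\|_\infty$, and then round to nearest. This serves every bit-width, provided every grid contains those two points. Kernel preprocessing followed by plain rounding is their idea, and Corollary 3.2 uses their step. DiscQuant [4] applies discrepancy methods to a given grid. Saab, Zhang and Zhang [17] prove lower bounds when the compressor chooses the scales.

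**Discrepancy and dithering.** Algorithm 1 uses the floating variables of Bárány and Grinberg [3] and the covariance condition of Bansal and Garg [1]. Lemma A.1 is essentially the feasibility argument of [1]. Recent work gives signs whose prefix sums have norm $O(\sqrt r)$ [6, 13]. For coefficients of size $\beta$ and total variation $\tau$, summation by parts turns this into a squared error of order $r(\beta+\tau)^2$. In our setting, that would give a distortion that does not decrease with $\Delta$. Lemma A.2 gives order $r\beta\tau+\beta^2$ instead. Bansal and Jiang [2] found a related geometric-mean gain, up to logarithms, for scalar numerical integration. Removing rounding bias through the Fourier transform of a dither goes back to Schuchman [18]; see also [7].

Our lower bound follows Roth [16] in averaging over arithmetic progressions, and uses the Fejér kernel as in [11]. The logarithm comes from combining Nazarov's uncertainty principle [12] with the fact that a counting function takes integer values.

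## 5 Discussion

Overparameterization can protect a model against quantizers that the server has never seen. For uniform grids, the worst-case price is that each additional bit is worth half as much as on a known grid. This gives a quantitative reason for a federation to agree on its grids in advance.

Our results concern one linear layer with fixed inputs and no clipping. We have not optimized the constants or run experiments, and we make no claim about practical gains at two to four bits. We do not know whether the factor $\log^2D$ in the simultaneous guarantee can be removed. For symmetric quantizers, Proposition 3.5 determines the exponent, but the minimax distortion at each individual step size remains open.

# Appendix

## A Distortion analysis of the balanced dither

We first bound weighted sums of the signs produced by one sweep. We then decompose the rounding error into one such sum per round, and show that the contributions decay geometrically.

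### A.1 Notation and cited results

Scalar functions act entrywise on vectors. A set of coordinates is *independent* if the corresponding columns of $X$ are linearly independent. If $y$ is supported on a union of $q$ independent sets, then

$$\|Xy\|\le q\,\Gamma\sqrt r\,\|y\|_\infty .\tag{2}$$

For a random variable or vector, $\|\cdot\|_{L^p}$ is the $L^p$ norm of its Euclidean length. We write $\mathbb E_t$ for expectation given the history before move $t$. We use the Fourier series

$$\psi(y)=\sum_{m\ge1}\frac{(-1)^m}{\pi m}\sin(2\pi my),\tag{3}$$

which holds almost everywhere and has uniformly bounded partial sums. We also use two published results.

**Rado–Horn theorem [9, 15].** A finite family of vectors is a union of two linearly independent families if every subfamily $S$ satisfies $|S|\le2\operatorname{rank}S$.

**Pinelis's inequality [14, Theorem 4.1].** Let $M$ be the final value of a martingale in a Euclidean space that starts at zero and has increments of norm at most $d$. Let $V=\sum_t\mathbb E_t\|M_t-M_{t-1}\|^2$ be its predictable variation. For $p\ge2$,

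$$\|M\|_{L^p}\le C\big(\sqrt p\,\|V\|_{L^{p/2}}^{1/2}+pd\big).\tag{4}$$

### A.2 Auxiliary lemmata

**Lemma A.1.** *If $A$ is not movable, then $|A|<2r$ and $A$ is a union of two independent sets.*

*Proof.* By the Rado–Horn theorem, it suffices to show $|S|<2\operatorname{rank}X_S$ for every nonempty $S\subseteq A$. Let $E=\ker X_S\subseteq\mathbb R^S$. The claim is clear if $E=\{0\}$.

Otherwise, consider the positive semidefinite matrices $U$ of trace one with range in $E$. The matrices $2\operatorname{diag}(U)-U$ form a compact convex set disjoint from the positive semidefinite cone. Strict separation gives $G\succeq0$ with $\langle G,2\operatorname{diag}(U)-U\rangle<0$ for all such $U$. By compactness, we may add a small multiple of the identity and assume $G\succ0$.

Taking $U=vv^\top$ shows that $v^\top Gv>2v^\top\operatorname{diag}(G)v$ for all unit vectors $v\in E$. Hence $\operatorname{diag}(G)^{-1/2}G\operatorname{diag}(G)^{-1/2}$ has at least $\dim E$ eigenvalues greater than $2$. It is positive definite with trace $|S|$, so $2(|S|-\operatorname{rank}X_S)<|S|$. ∎

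**Lemma A.2.** *Algorithm 1 makes at most $8r^2D$ moves in expectation, and its output $z$ has the following properties.*

*(i) $Xz=0$. The set $\{j:|z_j|<1\}$ has fewer than $2r$ elements and is a union of two independent sets.*

*(ii) $\mathbb Ez=0$, and $\mathbb E\|\sum_jz_jy_j\|^2\le2\sum_j\|y_j\|^2$ for all fixed vectors $y_j$.*

*(iii) Let $f\in\mathbb R^D$ satisfy $\|f\|_\infty\le\beta$ and $\sum_{j\ge2}|f_j-f_{j-1}|\le\tau$. Then $\sum_jz_jf_jx_j$ is the final value of a martingale that starts at zero and has increments of norm at most $\beta$. For $p\ge2$, its predictable variation satisfies*

$$\|V\|_{L^p}\le C(r\beta\tau+p\beta^2).$$

*Proof.* A coordinate is admitted only when the active set is not movable. By Lemma A.1, fewer than $2r$ coordinates are active just before an admission, and at most $2r$ at any time.

At each move, one of the constraints defining $s$ is tight. If it is a cube constraint, some coordinate reaches $\pm1$ with probability at least $1/(4r)$. Otherwise some $\|sd_l\|_1$ equals $1$, and $\|z\|^2$ increases in expectation by at least $1/(4r^2)$. The quantity $\|z\|^2+\#\{j:|z_j|=1\}$ is at most $2D$, which bounds the expected number of moves. Part (i) follows from (1) and Lemma A.1.

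Let $\delta_t=z_t-z_{t-1}$ be move $t$. Let $A_t$ and $i_t$ be the values of $A$ and $i$ at that move; both are predictable. After termination, set $\delta_t=0$, $A_t=\emptyset$ and $i_t=D$. We have $\mathbb E_t\delta_t=0$, and the conditional covariance of $\delta_t$ is a multiple of $U$. By (1), all predictable vectors $y_j$ satisfy

$$\mathbb E_t\Big\|\sum_j\delta_{t,j}y_j\Big\|^2\le2\sum_j\|y_j\|^2\,\mathbb E_t\delta_{t,j}^2 .\tag{5}$$

Since $\sum_t\mathbb E\delta_{t,j}^2=\mathbb Ez_j^2\le1$, part (ii) follows.

For (iii), the increment $\sum_j\delta_{t,j}f_jx_j$ has norm at most $\beta\|\delta_t\|_1\le\beta$. Because $X\delta_t=0$, it equals

$$\sum_{j\in A_t}\delta_{t,j}(f_j-f_{i_t})x_j .\tag{6}$$

Define

$$m_{t,j}=\max\{(f_j-f_{i_u})^2:u\le t,\ j\in A_u\},$$

with the empty maximum equal to zero. These numbers are predictable, nondecreasing in $t$, and at most $4\beta^2$. For $j\le i$ we have

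$$(f_j-f_i)^2\le2\beta\sum_{l=j+1}^i|f_l-f_{l-1}|.$$

Term $l$ is needed to bound $m_{t,j}$ only if $j$ was active just before $l$ was admitted. There are fewer than $2r$ such $j$, so

$$\sum_jm_{t,j}\le4r\beta\tau .\tag{7}$$

Now put

$$Y_t=\sum_jm_{t,j}(z_{t,j}^2-z_{t-1,j}^2),\qquad W_T=\sum_{t\le T}\mathbb E_tY_t=\sum_{t\le T}\sum_jm_{t,j}\,\mathbb E_t\delta_{t,j}^2 .$$

By (5) and (6), $V\le2W_\infty$. Summation by parts, the monotonicity of $m_{t,j}$, and (7) give

$$\sum_{t\le T}Y_t\le\sum_jm_{T,j}z_{T,j}^2\le4r\beta\tau .$$

Thus $W_T\le4r\beta\tau+|\Xi_T|$, where $\Xi_T=\sum_{t\le T}(Y_t-\mathbb E_tY_t)$ is a martingale.

Since $\|\delta_t\|_1\le1$, we have $|Y_t|\le8\beta^2$. Using (5) again,

$$\mathbb E_tY_t^2\le2\,\mathbb E_t\Big(\sum_j2m_{t,j}z_{t-1,j}\delta_{t,j}\Big)^2+2\,\mathbb E_t\Big(\sum_jm_{t,j}\delta_{t,j}^2\Big)^2\le72\beta^2\,\mathbb E_tY_t .$$

Applying (4) to $\Xi_T$ therefore yields

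$$\|W_T\|_{L^p}\le4r\beta\tau+C\sqrt p\,\beta\|W_T\|_{L^p}^{1/2}+Cp\beta^2 .$$

For finite $T$ the variable $W_T$ is bounded, so this implies $\|W_T\|_{L^p}\le C(r\beta\tau+p\beta^2)$. Let $T\to\infty$. ∎

Fix $\Delta\le\Delta_0$ and $\theta$. Set $f_0(x)=\psi(x/\Delta-\theta)$, and for $1\le\ell\le k$ define

$$f_\ell(x)=\frac{f_{\ell-1}(x+a_\ell)+f_{\ell-1}(x-a_\ell)}2,\qquad g_\ell(x)=\frac{f_{\ell-1}(x+a_\ell)-f_{\ell-1}(x-a_\ell)}2 .$$

Write $\beta_\ell=\sup|f_\ell|\le\frac12$ and $P_\ell(\xi)=\prod_{i\le\ell}\cos^2(2\pi a_i\xi)$.

**Lemma A.3.** *For $\xi\ge1/\Delta_0$ we have $\mathbb EP_\ell(\xi)\le(3/5)^\ell$. Furthermore,*

$$\beta_\ell^3\le3\sum_{m\ge1}\frac{P_\ell(m/\Delta)}{2\pi^2m^2},\qquad\|\beta_\ell\|_{L^2}\le e^{-\ell/6}.\tag{8}$$

*Proof.* The first claim follows from independence and

$$\mathbb E\cos^2(2\pi a_i\xi)=\frac12+\frac{\sin(2\pi\Delta_0\xi)}{4\pi\Delta_0\xi}\le\frac35 .$$

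The function $f_\ell$ has period $\Delta$. By induction, $f_\ell(x)+x/\Delta$ is nondecreasing. If $|f_\ell(x_0)|=t$, then $|f_\ell(x)|\ge t-|x-x_0|/\Delta$ on an interval of length $t\Delta$ on one side of $x_0$. The mean square of $f_\ell$ over a period is therefore at least $\beta_\ell^3/3$. By (3) and Parseval's identity, this mean square is the sum in (8).

Taking expectations gives $\mathbb E\beta_\ell^3\le(3/5)^\ell\le e^{-\ell/2}$, which implies the last claim. ∎

### A.3 Proof of Theorem 3.1

The claims $Xw=Xw^*$ and $\|w-w^*\|_\infty\le k\Delta_0/2$ follow from the construction. In particular,

$$\mathcal E(w,Q_{\Delta,\theta})=\Delta^2\|Xf_0(w)\|^2 .$$

**Decomposing the error.** If $z_j^\ell=\pm1$, then

$$f_{\ell-1}(v_j^{\ell-1})=f_\ell(v_j^\ell)+z_j^\ell g_\ell(v_j^\ell).$$

If $|z^\ell_j|<1$, the right side is a convex combination of two values of $f_{\ell-1}$, so the two sides differ by at most $2\beta_{\ell-1}$. Multiplying by $x_j$ and summing over $j$ and $\ell$ gives

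$$Xf_0(w)=Xf_k(w^*)+M+\rho,\qquad M=\sum_{\ell=1}^k\sum_jz_j^\ell g_\ell(v_j^\ell)x_j ,\tag{9}$$

where $\rho$ collects those differences. Put $\sigma=\sum_{\ell=0}^{k-1}\beta_\ell$. Then $\frac12\le\sigma\le\frac k2$, and $\|\sigma\|_{L^2}\le C$ by (8). Lemma A.2(i) and (2) give

$$\|\rho\|\le4\Gamma\sqrt r\,\sigma .\tag{10}$$

**Bounding $M$.** The entries of all the vectors $v^\ell$ lie in one fixed interval of length $R\ge\Delta$. On any interval of that length, $f_0$ has total variation at most $\tau=3R/\Delta$. By induction, so do $f_\ell$ and $g_\ell$. Round $\ell$ scans the coordinates in increasing order of $v^\ell$. Hence Lemma A.2(iii) applies, conditionally on the amplitudes and the earlier rounds, with this $\tau$ and with $\beta=\beta_{\ell-1}$.

Condition on the amplitudes and concatenate the $k$ martingales. The resulting predictable variation has $L^p$ norm at most $C(r\tau+p)\sigma$. By (4) and $\sigma\ge\frac12$,

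$$\mathbb E\big[\|M\|^p\mid a_1,\dots,a_k\big]^{2/p}\le Cp\,(r\tau+p)\,\sigma .\tag{11}$$

**Part (a).** By (8), $\mathbb E\|Xf_k(w^*)\|^2\le D^2e^{-k/3}\le1$. Inequality (11) with $p=2$ gives $\mathbb E\|M\|^2\le Cr\tau$, and (10) gives $\mathbb E\|\rho\|^2\le Cr\Gamma^2$. Insert these bounds in (9) and multiply by $\Delta^2$.

**Part (b).** Translating all weights leaves the moves of the algorithm unchanged and only shifts $\theta$. We may thus assume that the interval above is $[0,R]$. Write $\lambda=1/\Delta$. If $\lambda>D^2/R$, then $\mathcal E\le D^2\Delta^2\le R\Delta$. It remains to treat the rectangle

$$\mathcal P=[1/\Delta_0,\ D^2/R]\times[0,1]$$

of pairs $(\lambda,\theta)$, which we assume to be nonempty.

We first control the term $Xf_k(w^*)$. The function $P_k$ is $\pi k\Delta_0$-Lipschitz. Take a net of $[1/\Delta_0,D^5/\Delta_0]$ with spacing $D^{-3}/(\pi k\Delta_0)$ and at most $5kD^8$ points. By Lemma A.3 and Markov's inequality, $P_k\le D^{-3}$ on the net except with probability at most

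$$5kD^{11}(3/5)^k\le\frac1{4D},$$

provided $C_0$ is large. On this event $P_k\le2D^{-3}$ on the whole interval. Splitting the sum in (8) at $m=D^3$ gives $\beta_k\le1/D$. Hence $\|Xf_k(w^*)\|\le1$ throughout $\mathcal P$. Fix amplitudes for which this holds.

We next reduce to finitely many quantizers. Let

$$\mathcal Y=\{w_j^*\pm a_1\pm\dots\pm a_k:1\le j\le D\}\subseteq[0,R],$$

so that $|\mathcal Y|\le D2^k$. At most $5D^42^k$ of the lines

$$\lambda y-\theta=\frac i{2D},\qquad y\in\mathcal Y,\ i\in\mathbb Z,$$

meet $\mathcal P$. They divide it into at most $e^{Ck}$ cells, counting cells of every dimension. Choose one representative in each cell. These choices do not depend on the randomness of the sweeps.

Note that $\tau\ge3k$. Apply (11) with $p$ a sufficiently large constant multiple of $k$, then Markov's inequality and a union bound. Except with probability $1/(4D)$, every representative satisfies $\|M\|^2\le Ck^2rR\lambda$. By (9) and (10), every representative then satisfies

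$$\|Xf_0(w)\|^2\le Ck^2(rR\lambda+r\Gamma^2).\tag{12}$$

We may assume that each representative was chosen with $\lambda$ at most twice the infimum of $\lambda$ on its cell.

Within a cell, $\psi(\lambda y-\theta)$ varies by at most $1/(2D)$ for each $y\in\mathcal Y$. A coordinate with $|z_j^\ell|=1$ in every round has $w_j\in\mathcal Y$. The remaining coordinates form a union of $2k$ independent sets. By (2), passing from a representative to another point of its cell changes $Xf_0(w)$ by at most $\frac12+2k\Gamma\sqrt r$ in norm. Thus (12) holds throughout $\mathcal P$, with a larger constant. Multiplying by $\Delta^2$ proves (b).

**Part (c).** By Lemma A.2(ii) and orthogonality of martingale increments,

$$\mathbb E\|Z(w-w^*)\|^2\le k\Delta_0^2\|Z\|_F^2 .$$

Decomposition (9) also holds with $Z$ in place of $X$. Its first term has mean square at most $De^{-k/3}\|Z\|_F^2\le\|Z\|_F^2$. By Lemma A.2(ii), its second term has mean square at most $2\|Z\|_F^2\sum_\ell\mathbb E\beta_\ell^2\le C\|Z\|_F^2$. By Lemma A.2(i), its third term has norm at most $2\sqrt{2r}\,\|Z\|\sigma$. The claim follows from

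$$Q_{\Delta,\theta}(w)-w^*=(w-w^*)+\Delta f_0(w).\qquad∎$$

### A.4 Proof of Corollary 3.2

Let $t=\|w^*\|_\infty$. If $t=0$, Theorem 3.1(a) applies directly. Otherwise, following [10], take a vertex $v$ of the polytope $\{v:Xv=Xw^*,\ \|v\|_\infty\le t\}$. The coordinates with $|v_j|<t$ are independent, since a dependence would allow a move in both directions inside the polytope. Leave these coordinates unchanged. By (2), their rounding errors contribute a vector of norm at most $\Gamma\sqrt r\,\Delta/2$.

For each of the two groups $\{j:v_j=t\}$ and $\{j:v_j=-t\}$, replace the columns outside the group by zero and apply Theorem 3.1(a) to the corresponding constant vector. Here $R=k\Delta_0$. Keep the output on the coordinates of that group. The triangle inequality completes the proof. ∎

## B Lower bounds

### B.1 Notation and cited result

For $X_0$, the coordinates with a given nonzero column form a *block*. The distortion is a sum over the $r$ blocks.

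We use the convention $\hat u(\xi)=\int u(x)e^{-2\pi i\xi x}dx$. For points $y_1,\dots,y_N\in\mathbb R$, put $\nu=\sum_j\delta_{y_j}$ and

$$I(\Lambda)=\int_{|\xi|\ge\Lambda}\frac{|\hat\nu(\xi)|^2}{(2\pi\xi)^2}\,d\xi ,\qquad\Lambda>0.$$

This is finite, and it is positive because $\hat\nu$ is analytic and not identically zero.

**Nazarov's uncertainty principle [12].** For $u\in L^2(\mathbb R)$ and sets $S,\Sigma\subset\mathbb R$ of finite measure,

$$\|u\|_2^2\le Ce^{C|S||\Sigma|}\Big(\int_{S^c}|u|^2+\int_{\Sigma^c}|\hat u|^2\Big).\tag{13}$$

### B.2 Auxiliary lemmata

**Lemma B.1.** *For every real $t$, the average of $\big(\sum_jQ_{1/\lambda,\theta}(y_j)-t\big)^2$ over $\theta\in[0,1]$ and $\lambda\in[1/\Delta,(1+\varepsilon)/\Delta]$ is at least $\frac\Delta4\,I\big(\frac2{\varepsilon\Delta}\big)$.*

*Proof.* Let $p(\xi)=|\hat\nu(\xi)|^2/(2\pi\xi)^2$. By (3) and Parseval's identity, the average over $\theta$ equals $(\sum_jy_j-t)^2+2\sum_{m\ge1}p(m\lambda)$. The average of the second term over $\lambda$ is

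$$\frac{2\Delta}\varepsilon\int_0^\infty p(\xi)\sum_{\xi\Delta/(1+\varepsilon)\le m\le\xi\Delta}\frac1m\ d\xi .$$

If $\xi\Delta\ge2/\varepsilon$, the range of $m$ has length at least $\varepsilon\xi\Delta/2\ge1$. It then contains at least $\varepsilon\xi\Delta/4$ integers, each at most $\xi\Delta$. The inner sum is therefore at least $\varepsilon/4$. ∎

The next lemma is the main step of the lower bound.

**Lemma B.2.** *For any $N$ points and any real $n\ge1$,*

$$I(n)\ge c\log\Big(1+\frac{N^2}{nN+n^2I(1)}\Big).$$

*Proof.* Write $I=I(n)$. Fix a real even Schwartz function $\varphi$ with $\mathbf 1_{[-1,1]}\le\hat\varphi\le\mathbf 1_{[-2,2]}$. Define

$$u(x)=\sum_jn\,\varphi(n(x-y_j)),\qquad g(x)=\int_{-\infty}^xu,\qquad h(x)=\#\{j:y_j\le x\}-g(x).$$

Then $\hat u(\xi)=\hat\nu(\xi)\hat\varphi(\xi/n)$. The function $h$ lies in $L^1\cap L^2$ and has distributional derivative $\nu-u$. Plancherel's theorem gives $\|h\|_2^2\le I$.

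*The set where $u$ is large has small measure.* Put $H=nN$ and $\chi=u^2/(H+u^2)$. Since $g+h$ takes integer values,

$$\int\chi\,(1-\cos2\pi g)=\int\chi\,(1-\cos2\pi h)\le2\pi^2I .$$

Since $g'=u$, integration by parts gives

$$\Big|\int\chi\cos2\pi g\Big|=\frac1{2\pi}\Big|\int\Big(\frac u{H+u^2}\Big)'\sin2\pi g\Big|\le\frac{\|u'\|_1}{2\pi H}\le\frac{\|\varphi'\|_1}{2\pi}.$$

Adding the two bounds, $\int\chi\le C(1+I)$. For $S=\{x:u(x)^2>H\}$, this implies

$$|S|\le C(1+I),\qquad\int_{S^c}u^2\le C(1+I)\,nN .$$

*Upper bound on $\|u\|_2$.* The function $\hat u$ vanishes outside $[-2n,2n]$, so $\int_{|\xi|>1}|\hat u|^2\le(4\pi n)^2I(1)$. Applying (13) with $\Sigma=[-1,1]$ gives

$$\|u\|_2^2\le Ce^{CI}\big(nN+n^2I(1)\big).\tag{14}$$

*Lower bound on $\|u\|_2$.* The function $(1-|\xi|/T)_+$ has a nonnegative Fourier transform. Expanding $|\hat\nu|^2$ and keeping only the diagonal terms gives the first inequality in

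$$TN\le\int_{-T}^T|\hat\nu|^2\le\|u\|_2^2+4\pi^2T^2I .$$

The second follows by splitting the integral at $|\xi|=n$. Taking $T=N/(8\pi^2I)$ yields $\|u\|_2^2\ge N^2/(16\pi^2I)$.

Combining this with (14),

$$\frac{N^2}{nN+n^2I(1)}\le CIe^{CI}\le e^{2CI}-1.\qquad∎$$

### B.3 Proof of Theorem 3.3

Divide the weights of each block by $\varepsilon\Delta_0/2$, and let $I$ refer to the rescaled points. Write $\bar I$ for its average over the blocks and over the randomness of $w$. Lemma B.1 and a change of variables give

$$\bar{\mathcal E}_\varepsilon(\Delta)\ge\frac{\varepsilon r\Delta_0\Delta}8\,\bar I(\Delta_0/\Delta).\tag{15}$$

**Part (a).** Taking $\Delta=\Delta_0$ in (15) shows that $\bar I(1)\le8K/\varepsilon$. The right side of Lemma B.2 is convex and decreasing in $I(1)$. By Jensen's inequality,

$$\bar I(n)\ge c\log\Big(1+\frac{N^2}{nN+8n^2K/\varepsilon}\Big).$$

Insert this in (15) and use $\log(1+x/8)\ge\frac18\log(1+x)$.

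**Part (b).** With $\varepsilon=1$, the rescaled points of a block lie in an interval of length $2^{b+1}$. The function $u=\sum_j\mathbf 1_{[y_j,y_j+1]}$ is supported on an interval $S$ of length $2^{b+1}+1$, so $\|u\|_2^2\ge N^2/|S|$. Also $|\hat u(\xi)|\le|\hat\nu(\xi)|/(\pi|\xi|)$. By (13) with $\Sigma=[-1,1]$,

$$N^2/|S|\le Ce^{C|S|}I(1).$$

Thus $I(1)\ge ce^{-C2^b}N^2$, and (15) completes the proof. ∎

### B.4 Proof of Corollary 3.4

Since $D\ge r^2$, we have $r\log(eD)+r\Gamma^2\le CD$. The vector from Corollary 3.2 is therefore admissible, and it gives the upper bound.

For the first term of the lower bound, apply Theorem 3.3(a) with $\varepsilon=1$, $K=2C_1N$ and $n\le N^{1/4}$. The logarithm is at least $\log(1+c\sqrt N)$. This is at least $c\log(eD)$, because $N\ge\sqrt D/2$.

For the second term, take $r$ unit columns with Gram matrix $(1-t)\,\mathrm{Id}+t\mathbf 1\mathbf 1^\top$, where $t\in[0,\frac12]$ satisfies $1+(r-1)t=(1+\gamma^2)/2$. Let the other columns be zero and let $w^*=0$. The nonzero columns are independent, and $\Gamma^2=(1+\gamma^2)/2\le\gamma^2$. Every admissible $w$ vanishes on these $r$ coordinates. Its distortion is $Q(0)^2\,r(1+\gamma^2)/2$, whose average is $r(1+\gamma^2)\Delta^2/48$.

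The larger of the two lower bounds is at least half their sum. ∎

### B.5 Proof of Proposition 3.5

Letting $\Delta\to0$ in the hypothesis shows that $Xw=Xw^*$ almost surely. For a block with weights $y_1,\dots,y_N\in[\frac34,\frac54]$, set

$$e(\lambda)=\sum_j\psi(\lambda y_j),\qquad s(\lambda)=\sum_j\sin(2\pi\lambda y_j).$$

The function $e$ is odd almost everywhere. By hypothesis, the sum of $\mathbb E\,e(\lambda)^2$ over the blocks is at most $K|\lambda|^{1-\alpha}$ for almost all $|\lambda|\ge1/\Delta_0$.

Let $\kappa(t)=(\sin(\pi t)/(\pi t))^4$. Its Fourier transform is nonnegative, vanishes outside $(-2,2)$, and equals $2/3$ at zero. Put $T=3\pi^2N/\Delta_0\ge8$ and $\langle f,g\rangle=\int f(\lambda)g(\lambda)\kappa(\lambda/T)\,d\lambda$. Then

$$\langle\sin2\pi\lambda x,\ \sin2\pi\lambda y\rangle=\frac T2\big[\hat\kappa(T(x-y))-\hat\kappa(T(x+y))\big].$$

Take $x=my_j$ and $y=y_l$. The second term always vanishes. The first vanishes for $m\ge2$, since then $x-y\ge\frac14$. Integrating (3) term by term gives $\langle e,s\rangle=-\langle s,s\rangle/\pi$. Keeping only diagonal terms gives $\langle s,s\rangle\ge TN/3$. By the Cauchy–Schwarz inequality,

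$$\langle e,e\rangle\ge\frac{TN}{3\pi^2}=\frac{N^2}{\Delta_0}.$$

Since $|e|\le N/2$, the range $|\lambda|\le1/\Delta_0$ contributes at most $N^2/(2\Delta_0)$ to this integral. Summing over the blocks and taking expectations,

$$\frac{rN^2}{2\Delta_0}\le K\int|\lambda|^{1-\alpha}\kappa(\lambda/T)\,d\lambda\le CKT^{2-\alpha}.$$

Substituting the value of $T$ proves the claim. ∎

### B.6 Proof of Proposition 3.6

Translate so that the weights lie in $[0,R]$. Let $\eta(x)$ be the rounding error for the grid that contains $0$ and has spacing $\Delta$ to its left and $\Delta/2$ to its right. With the breakpoint at $s$, the rounding error is $\eta(x-s)$. The function $\eta^2$ is Lipschitz, and $\frac d{ds}\frac12\eta(x-s)^2=\eta(x-s)$ almost everywhere.

Let $\omega$ equal $1$ on $[0,R]$, vanish outside $[-\Delta,R+\Delta]$, and be linear in between. For every $x\in[0,R]$, integration by parts gives

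$$\int\eta(x-s)\,\omega(s)\,ds=\frac1{2\Delta}\Big(\int_R^{R+\Delta}-\int_{-\Delta}^0\Big)\eta(x-s)^2\,ds=\frac12\Big(\frac{\Delta^2}{12}-\frac{\Delta^2}{48}\Big)=\frac{\Delta^2}{32}.$$

Draw the breakpoint with density $\omega/(R+\Delta)$. Every weight then has mean rounding error $\mu=\Delta^2/(32(R+\Delta))$. Exchanging the two spacings changes this mean to $-\mu$.

If a block has full-precision error $t$, its mean errors in the two orientations are $t+N\mu$ and $t-N\mu$. With a uniformly random orientation, its mean squared error is at least $N^2\mu^2$. Sum over the blocks and average over $w$. Some fixed breakpoint and orientation then give expected distortion at least $rN^2\mu^2$. ∎
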